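# Preserved Commutation Relations and Physical Realizability of Fully Coupled Non-Unital Finite-Level Systems Driven by Common Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The physical realizability of a finite-level quantum system is tied to the preservation of its commutation relations. When several such systems are driven by the same boson fields, it is not clear which relations between different systems can be preserved at all. This paper determines all such polynomial relations for pairwise inequivalent, non-unital systems with identity scattering whose couplings generate the full special unitary Lie algebra. A generic $n$-level system is non-unital and has such couplings, and so does every non-unital two-level system. Each relation valid on a time interval follows from the product rules of the individual systems and from quadratic relations for two kinds of pairs. These are decoupled pairs, which can commute, and certain detuned pairs, which are exchanged by a rational Yang–Baxter matrix. Any other pair admits no mutual relation. The joint equation is physically realizable with bounded Hamiltonian and coupling operators if and only if every pair is of one of the two kinds. Moreover, the output processes of a cascade of such systems, with traceless couplings, determine its components and their order up to exchanges of such pairs.

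## I. Introduction

A coherent controller is usually designed as a quantum stochastic differential equation (QSDE), and one must then decide whether a Hamiltonian and coupling operators produce it. For linear equations, this *physical realizability* problem was solved in [1] through the preservation of the canonical commutation relations. Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James [2] treated the bilinear equation of one two-level system and proposed multi-particle spin systems as the next step. Their conditions were extended to one $n$-level system in [3], [4]. Composite systems appear in [5], [6], where the variables of different subsystems commute. In these works the relations are prescribed, and the question is which equations preserve them.

For several particles there is an earlier question. Suppose that each particle obeys its own physically realizable QSDE, and that all the equations contain the same input fields. The Itô correction then generally prevents different particles from commuting. For stable linear systems this causes no difficulty, since a Sylvester equation always supplies a constant cross commutator that is preserved. For finite-level systems, the replacement could be a relation of any degree, or there could be none.

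The main contribution of this paper is a complete answer for pairwise inequivalent systems with identity scattering that are *fully coupled* and *non-unital* (Definition 1). The numbers of systems, levels and fields are arbitrary. Two explicit conditions on the parameters single out the *compatible* pairs of systems (Definition 2), and the following results are proved.

1. All preservable polynomial relations are generated by the product rules of the systems and by quadratic exchange relations for compatible pairs. An incompatible pair satisfies only the identities of the free product of its two matrix algebras (Theorem 3).
2. The joint equation is physically realizable with bounded operators, on any Hilbert space, exactly when all pairs are compatible. Its variables then generate the algebra of a cascade (Theorem 1).
3. Two cascades of such systems, with traceless couplings, have unitarily equivalent outputs exactly when they differ by exchanges of compatible neighbours (Theorem 2).

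For example, consider two undriven atoms in one field. If their decay rates agree and their detunings differ, their variables can satisfy nine explicit quadratic relations. If their decay rates differ, no mutual polynomial relation holds on any time interval.

The closest earlier result is due to Stannigel, Rabl and Zoller [7, Sec. 3.1]. They found the unitary that exchanges the detunings of neighbouring two-level atoms in a cascade, which is the sufficiency in Theorem 2 for those atoms. It is Yang's matrix [8], and the integrability of atoms in a one-way field goes back to Rupasov and Yudson [9]. The new content here is the converse: this mechanism and decoupling account for all relations, all bounded realizations and all reorderings. Identifiability of an ergodic system as a whole, up to unitary equivalence, was proved in [10]; Theorem 2 concerns the components of a network. The proofs use Drinfeld's Yangian [11], [12] and its characters [13], [14].

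The paper has the following structure. Section II describes the systems and states the problem. Section III develops the algebra. Section IV characterizes physical realizability and treats cascades. Section V determines the preserved relations and writes them out for two-level systems. Section VI concludes.

## II. Open Finite-Level Quantum Systems

Let $W_1,\dots,W_m$ be the annihilation processes of $m$ boson fields, and let $\mathbf i$ be the imaginary unit. The quadratures $\bar W_{2j-1}=W_j+W_j^\dagger$ and $\bar W_{2j}=\mathbf i(W_j^\dagger-W_j)$ satisfy
$$d\bar W_\mu\,d\bar W_\nu=(I+\mathbf iJ)_{\mu\nu}\,dt,\qquad J=I_m\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
An open system with identity scattering has a bounded Hamiltonian $H$ and bounded coupling operators $L_1,\dots,L_m$. Its unitary evolution and outputs are given by [15], [16]
$$dU=\Big(\sum_j\big(L_j\,dW_j^\dagger-L_j^\dagger\,dW_j-\tfrac12L_j^\dagger L_j\,dt\big)-\mathbf iH\,dt\Big)U,\qquad dY_j=L_j(t)\,dt+dW_j,$$
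where $U(0)=I$ and $Z(t)=U(t)^\dagger ZU(t)$. It is convenient to use the skew-adjoint parameters
$$\xi_{2j-1}=\tfrac12(L_j^\dagger-L_j),\quad \xi_{2j}=\tfrac{\mathbf i}2(L_j+L_j^\dagger),\quad \eta=\mathbf iH,\quad \zeta=\sum_{\mu,\nu}J_{\mu\nu}\xi_\mu\xi_\nu=\tfrac{\mathbf i}2\sum_j[L_j^\dagger,L_j].$$
The Heisenberg equation becomes
$$dZ=\mathcal LZ\,dt+\sum_\mu\delta_\mu Z\,d\bar W_\mu,\qquad \mathcal L=\mathcal K+\tfrac12\sum_\mu\delta_\mu^2,\tag{1}$$
with
$$\delta_\mu Z=[\xi_\mu,Z],\qquad \mathcal KZ=[\eta,Z]+\tfrac{\mathbf i}2(\zeta Z+Z\zeta)-\mathbf i\sum_{\mu,\nu}J_{\mu\nu}\,\xi_\mu Z\xi_\nu.\tag{2}$$
The $\delta_\mu$ are derivations, and the Itô product rule takes the form
$$\mathcal K(ZZ')=(\mathcal KZ)Z'+Z(\mathcal KZ')+\mathbf i\sum_{\mu,\nu}J_{\mu\nu}(\delta_\mu Z)(\delta_\nu Z').\tag{3}$$

One more fact from quantum stochastic calculus is needed. Suppose that $dZ=Z_0\,dt+\sum_\mu Z_\mu\,d\bar W_\mu$, with all processes adapted, bounded and strongly continuous. Take matrix elements between vectors $v\otimes e(f)$ and $v'\otimes e(g)$, where $e(f),e(g)$ are exponential vectors of right-continuous step functions. The right derivative is then
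$$\frac d{dt}\langle Z(t)\rangle=\langle Z_0(t)\rangle+\sum_\mu c_\mu(t)\langle Z_\mu(t)\rangle,\qquad c_{2j-1}=\bar f_j+g_j,\quad c_{2j}=\mathbf i(\bar f_j-g_j).\tag{4}$$
The vector $c(t)$ can be chosen freely without changing $f$ and $g$ before time $t$. Hence, if $Z$ vanishes on $[0,t_0)$, so do $Z_0$ and all the $Z_\mu$.

For an $n$-level system, $n\ge2$, the matrices $H$ and $L_j$ are taken traceless, as in [2]. This does not restrict (1), because a scalar part of $L_j$ can be absorbed into $H$.

**Definition 1.** An $n$-level system is *fully coupled* if $\xi_1,\dots,\xi_{2m}$ generate the Lie algebra $\mathfrak{su}(n)$. It is *non-unital* if $\zeta\ne0$.

Both conditions hold on an open dense set of parameters, since $\mathfrak{su}(n)$ is generated by a generic pair of elements. For $n=2$ the second condition implies the first, and it is the condition $F_0\ne0$ in the notation of [2].

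Hereafter, $N$ fully coupled non-unital systems are fixed, **no two of them unitarily equivalent**. System $k$ has $n_k$ levels, matrix algebra $A_k$, and parameters $\xi_{k\mu},\eta_k,\zeta_k$. Their *joint equation* is
$$dx_k(a)=x_k(\mathcal L_ka)\,dt+\sum_\mu x_k(\delta_{k\mu}a)\,d\bar W_\mu,\qquad a\in A_k,\quad k=1,\dots,N,\tag{5}$$
where $x_k(a)$ is linear in $a$ and $x_k(I)=I$. In a basis of traceless Hermitian matrices, this is the bilinear QSDE
$$dx_k=F_{k0}\,dt+F_kx_k\,dt+\sum_\mu G_{k\mu}x_k\,d\bar W_\mu .$$

An *initial condition* is a family of unital $*$-representations $\pi_k$ of the $A_k$ on one nonzero Hilbert space. No relation between different $\pi_k$ is assumed. The solution of (5) is $U_k(t)^\dagger\pi_k(a)U_k(t)$, where $U_k$ has parameters $\pi_k(H_k)$ and $\pi_k(L_{kj})$. In particular, it is bounded and strongly continuous.

If the output of system $k$ feeds system $l$, the resulting cascade has couplings $L_{kj}+L_{lj}$ and Hamiltonian $H_k+H_l+r_{kl}$ [17], where
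$$r_{kl}=\sum_j\operatorname{Im}(L_{kj}\otimes L_{lj}^\dagger)=\sum_{\mu,\nu}J_{\mu\nu}\,\xi_{k\mu}\otimes\xi_{l\nu}.$$
Let $E_{pq}$ be the matrix units, and let $\Omega=\sum_{p,q}E_{pq}\otimes E_{qp}-\frac1nI\otimes I$ be the Casimir tensor of $\mathfrak{sl}_n$.

**Definition 2.** Systems $k$ and $l$ are *equally coupled* if a Lie algebra isomorphism $\tau:\mathfrak{su}(n_k)\to\mathfrak{su}(n_l)$ sends $\xi_{k\mu}$ to $\xi_{l\mu}$ for all $\mu$. They are *detuned* if, in addition, $\tau\eta_k-\eta_l\in\mathbb R\zeta_l$. Two different systems are *compatible* in either of the following cases.

*i.* They are *decoupled*: $r_{kl}=0$.

*ii.* They form a *Yang–Baxter pair*: they are detuned and
$$r_{kk}=\tfrac1{n_k}[\zeta_k\otimes I,\Omega].\tag{6}$$

Condition (6) is automatic for two-level systems. For larger $n$ it holds, for example, when $m=n-1$ and $L_j=\sqrt\gamma\,E_{1,j+1}$.

The problem can now be stated precisely. It is to find all polynomial relations that a solution of (5) can satisfy on a time interval, and to decide when one unitary evolution generates all $N$ equations.

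## III. Notation and Algebraic Relations

A *module* is a complex vector space with operators $\delta_1,\dots,\delta_{2m},\mathcal K$. Submodules, module maps, simple modules and composition factors have their usual meaning. The tensor product of two modules carries the operators
$$\delta_\mu\otimes I+I\otimes\delta_\mu,\qquad \mathcal K\otimes I+I\otimes\mathcal K+\mathbf i\sum_{\mu,\nu}J_{\mu\nu}\,\delta_\mu\otimes\delta_\nu .\tag{7}$$
This product is associative. Its unit is the *trivial module* $\mathbb C$, on which all the operators vanish. A *module algebra* is a unital algebra whose unit and multiplication are module maps. By (3), the bounded operators of any open system form a module algebra.

System $k$ gives three modules:

- $S_k=\mathbb C^{n_k}$, with $\delta_\mu=\xi_{k\mu}$ and $\mathcal K=\eta_k$;
- the algebra $A_k$, with the operators (2);
- the quotient $X_k=A_k/\mathbb CI$.

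For a word $w=k_1\cdots k_s$ in the letters $1,\dots,N$, let $S_w,A_w,X_w$ be the corresponding tensor products. By (7), the operators of $S_w$ are the parameters of the cascade in which the fields meet $k_1,\dots,k_s$ in that order.

Write $w\sim w'$ if the two words differ by a sequence of exchanges of adjacent compatible letters. A word is *reduced* if no equivalent word has two equal adjacent letters.

The isomorphism $\tau$ in Definition 2 is unique, and it is used to identify the Lie algebras of equally coupled systems. Being detuned is an equivalence relation, whose classes are called *families*. A family $\varphi$ has one complex Lie algebra $\mathfrak g_\varphi=\mathfrak{sl}_n$, one element $\zeta_\varphi$, and
$$\eta_k=\eta_\varphi+u_k\zeta_\varphi,\qquad u_k\in\mathbb R,\quad k\in\varphi .$$
As a representation of $\mathfrak g_\varphi$, the space $\mathbb C^{n_k}$ is the defining representation $V$ or its dual $V^*$. This is the *type* of $k$; there is only one type when $n=2$. Since the systems are inequivalent, a letter in a family is determined by its type and by $u_k$.

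**Lemma 1.** *i. For any cascade $S'\otimes S''$, the map $Z\mapsto Z\otimes I$ from the operators of $S'$ to those of the cascade is a homomorphism of module algebras.*

*ii. If $k$ and $l$ are compatible, there is a unitary $R_{kl}$ on $\mathbb C^{n_k}\otimes\mathbb C^{n_l}$ which, followed by the flip of the factors, is an isomorphism $S_k\otimes S_l\to S_l\otimes S_k$.*

*Proof:* For (*i*), the cascade has $\zeta=\zeta'\otimes I+I\otimes\zeta''$. Substitute $Z\otimes I$ in (2). The terms $\pm\mathbf iZ\otimes\zeta''$ cancel, and so do the terms $\pm\mathbf i\sum J_{\mu\nu}[\xi'_\mu,Z]\otimes\xi''_\nu$. What remains is $\mathcal K'Z\otimes I$.

For (*ii*), use the flip to put both orders on the same space. They have the same $\delta_\mu$, and their remaining operators are $\mathcal K_\pm=\eta_k\otimes I+I\otimes\eta_l\pm\mathbf ir_{kl}$. For a decoupled pair take $R_{kl}=I$.

For a Yang–Baxter pair, $\Omega$ has exactly two eigenvalues on a product of two representations of type $V$ or $V^*$. It therefore acts as a scalar plus $\kappa P$, where $\kappa\ne0$ is real and $P$ is a self-adjoint involution commuting with the diagonal action of $\mathfrak g_\varphi$. With $u=u_k-u_l$ and $\zeta_1=\zeta_k\otimes I$,
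$$\mathcal K_\pm=Z+u\zeta_1\pm\frac{\mathbf i\kappa}n[\zeta_1,P],$$
where $Z$ commutes with $P$. Since $P$ anticommutes with $[\zeta_1,P]$, the unitary
$$R_{kl}=\frac{u+2\mathbf i\kappa P/n}{\sqrt{u^2+4\kappa^2/n^2}}\tag{8}$$
satisfies $R_{kl}\mathcal K_+=\mathcal K_-R_{kl}$. ∎

The next step extracts simpler operators from $\delta_\mu$ and $\mathcal K$. The antisymmetric tensors of $\mathfrak{sl}_n$ decompose as
$$\{[a\otimes I,\Omega]:a\in\mathfrak{sl}_n\}\oplus\Lambda^\circ,$$
where $\Lambda^\circ$ is the kernel of the Lie bracket. The space $\Lambda^\circ$ is zero for $n=2$. For $n\ge3$ it is the sum of two non-isomorphic irreducible representations, neither of them adjoint, which are conjugate with respect to $\mathfrak{su}(n)$. Matrix multiplication sends $[a\otimes I,\Omega]$ to $na$ and $r_{kk}$ to $\zeta_k$. Therefore,
$$r_{kk}=\tfrac1n[\zeta_k\otimes I,\Omega]+r_k^\circ,\qquad r_k^\circ\in\Lambda^\circ .$$
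The tensors $r_{kl}$ and $r^\circ_k$ depend only on the families. Call families $\varphi$ and $\psi$ *linked* if $\varphi\ne\psi$ and $r_{\varphi\psi}\ne0$, or if $\varphi=\psi$ and $r_\varphi^\circ\ne0$. Two different letters are compatible exactly when their families are not linked.

A *site* of the letter $k$ is the space $\mathbb C^{n_k}$ or its dual, with $\delta_\mu$ acting as $\xi_{k\mu}$ and $\mathcal K$ acting as $\eta_k+\varepsilon\zeta_k$ for some $\varepsilon\in\mathbb C$. Its *parameter* is $z=u_k+\varepsilon$. A *chain* is a tensor product of sites.

Thus $S_k$ is a site with parameter $u_k$. By (2), $A_k$ is the product of $\mathbb C^{n_k}$, with parameter $u_k+\mathbf i/2$, and its dual, with parameter $u_k-\mathbf i/2$. Below, subscripts $i,j$ indicate the factors on which an operator acts, and $i\in\varphi$ means that the letter of factor $i$ belongs to $\varphi$.

**Lemma 2.** *Let $\mathcal E$ be the algebra generated by the $\delta_\mu$ and $\mathcal K$ on a finite direct sum of chains. For every family $\varphi$ and $a\in\mathfrak g_\varphi=\mathfrak{sl}_n$, it contains the operators given on each chain by*
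$$a^\varphi=\sum_{i\in\varphi}a_i,\qquad \hat a^\varphi=\sum_{i\in\varphi}z_ia_i+\frac{\mathbf i}n\sum_{\substack{i<j\\ i,j\in\varphi}}[a\otimes I,\Omega]_{ij}.\tag{9}$$
*If $\varphi$ and $\psi$ are linked, and $a\in\mathfrak g_\varphi$ and $b\in\mathfrak g_\psi$ are diagonal, it also contains*
$$D^{\varphi\psi}(a,b)=\sum_{i\in\varphi,\ j\in\psi}\operatorname{sgn}(j-i)\,a_ib_j .\tag{10}$$

*Proof:* Partition the letters into groups $c$ of equally coupled systems, and define $a^c$ as in (9). By (7), on every chain,
$$\mathcal K=\sum_c\Big(\sum_{i\in c}(\eta_{k_i})_i+\Gamma_c(\zeta_c)\Big)+\mathbf i\sum_c\sum_{\substack{i<j\\ i,j\in c}}(r_c^\circ)_{ij}+\mathbf i\sum_{c<c'}\sum_{i\in c,\,j\in c'}\operatorname{sgn}(j-i)(r_{cc'})_{ij},\tag{11}$$
where
$$\Gamma_c(a)=\sum_{i\in c}\varepsilon_ia_i+\frac{\mathbf i}n\sum_{\substack{i<j\\ i,j\in c}}[a\otimes I,\Omega]_{ij}.$$

Suppose that $\mathcal E$ contains all the $a^c$. Then $\mathcal E$ is invariant under the commutator action of $\bigoplus_c\mathfrak g_c$. The terms of (11) are equivariant linear functions of tensors in $\mathfrak g_c$, $\Lambda_c^\circ$ and $\mathfrak g_c\otimes\mathfrak g_{c'}$. These spaces have no irreducible constituents in common. By the density theorem, the enveloping algebra induces arbitrary, independent linear maps on non-isomorphic irreducible representations. Hence
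$$\sum_{i\in c}(\theta\eta_{k_i})_i+\Gamma_c(\theta\zeta_c)\in\mathcal E\quad\text{for every linear }\theta:\mathfrak g_c\to\mathfrak g_c .\tag{12}$$
For the same reason, $\mathcal E$ contains the term of (11) belonging to any one tensor $r_c^\circ$ or $r_{cc'}$, with that tensor replaced by any element of the representation it generates.

First take the groups to be the full classes of equally coupled systems. The Lie algebra generated by the tuples $(\xi_{c\mu})_c$ projects onto each simple algebra $\mathfrak{su}(n_c)$. Two projections cannot have the same kernel, since their classes would then coincide. This Lie algebra is therefore the whole direct sum, and $\mathcal E$ contains all the $a^c$.

Choose a linear functional $\ell$ that vanishes on $\zeta_c$ and takes different values on the $\eta_\varphi$ of the different families in $c$. Taking $\theta=\ell(\cdot)a$ in (12) gives $\sum_{i\in c}\ell(\eta_{k_i})a_i\in\mathcal E$. Because $[\mathfrak g_c,\mathfrak g_c]=\mathfrak g_c$, repeated commutators give $\sum_{i\in c}\ell(\eta_{k_i})^pa_i\in\mathcal E$ for all $p\ge0$. Polynomial interpolation now gives $a^\varphi\in\mathcal E$.

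The groups may therefore be taken to be the families. With $\theta\zeta_\varphi=a$, the operator (12) is $(\theta\eta_\varphi)^\varphi+\hat a^\varphi$. Thus $\hat a^\varphi\in\mathcal E$.

Finally, a nonzero $r_{\varphi\psi}$ with $\varphi\neq\psi$ generates the irreducible representation $\mathfrak g_\varphi\otimes\mathfrak g_\psi$. A nonzero $r^\circ_\varphi$ is real with respect to $\mathfrak{su}(n)$, so it has nonzero components in both summands of $\Lambda^\circ$ and generates $\Lambda^\circ$. Replacing these tensors by $a\otimes b$ and $a\otimes b-b\otimes a$, respectively, gives (10). ∎

The same elements of $\mathcal E$ act on quotients of chains, such as $X_w$, and they commute with module maps between such quotients.

The operators (9) are those of the Yangian. The following standard facts are used, with the deformation parameter scaled to match (9).

**(Y1)** The Yangian of $\mathfrak{sl}_n$ is a Hopf algebra generated by $\mathfrak{sl}_n$ and elements $\hat a$, linear in $a\in\mathfrak{sl}_n$. The elements of $\mathfrak{sl}_n$ are primitive, and
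$$\Delta\hat a=\hat a\otimes1+1\otimes\hat a+\tfrac{\mathbf i}n[a\otimes1,\Omega].$$
For $z\in\mathbb C$, setting $\hat a=za$ extends $V$ and $V^*$ to representations $V(z)$ and $V^*(z)$ [11], [12, Ch. 12].

**(Y2)** A finite-dimensional representation has a character $\chi$, which is a Laurent polynomial with nonnegative integer coefficients in variables $y_{p,z}$, $1\le p<n$, $z\in\mathbb C$. Characters are additive in exact sequences and multiplicative in tensor products. The trivial representation has character $1$. The character of an irreducible representation contains a monomial without negative powers, namely its highest weight [12]–[14].

**(Y3)** With $y_{0,z}=y_{n,z}=1$ and a suitable choice of origin for the second index,
$$\chi(V(z))=\sum_{p=1}^n\frac{y_{p,\,z+(p-1)\mathbf i/n}}{y_{p-1,\,z+p\mathbf i/n}} .\tag{13}$$
The character of $V^*(z)$ is obtained by replacing each $y_{p,z'}$ by $y_{n-p,z'}$ [14].

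The next proof adapts the right-negative monomial argument of Frenkel and Mukhin [18].

**Lemma 3.** *For every word $w$, the modules $S_w$ and $X_w$ are simple.*

*Proof:* By Lemma 2 and (Y1), the Yangians of the different families act on separate tensor factors. Also, $\mathbb CI\subset A_k$ is a trivial Yangian subrepresentation. It is enough to show that a word within one family gives an irreducible Yangian representation. By (Y2), this follows if its character has exactly one monomial without negative powers, counted with multiplicity.

A monomial of $\chi(S_w)$ is obtained by choosing one term of (13) at each site. The same holds for $\chi(X_w)$, with one exclusion. In $A_k$, the $n$-th term at the site $u_k-\mathbf i/2$ times the first term at the site $u_k+\mathbf i/2$ equals $1$. This choice is removed in $X_k$.

Call $n\operatorname{Im}z$ the height of $y_{p,z}$. Suppose that some chosen term is not a first term, and let $h$ be the greatest height of a chosen denominator. The numerator of a term other than the first lies below its own denominator. Thus a denominator of height $h$ can cancel only against a first term.

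In $S_w$, first terms have height $0$ and $h\ge2$, so there is no cancellation. In $X_w$, first terms have height $\pm n/2$ and $h\ge2-n/2$, so cancellation requires $h=n/2$. The denominator then comes from the $n$-th term at a site $u_k-\mathbf i/2$. By the exclusion, the other site of that letter contributes a denominator of height at least $n/2+2$, contradicting the choice of $h$.

Hence only the product of all the first terms has no negative powers. ∎

**Lemma 4.** *If $X_w\cong X_{w'}$ or $S_w\cong S_{w'}$, then $w\sim w'$.*

*Proof:* Let $M$ stand for $X$ or $S$. In this proof, tensor factors are indexed by positions in the word. Each $M_k$ is an irreducible representation of the Lie algebra of its family, with highest weight $\lambda_k$. The product of the highest vectors spans the highest weight space of $M_w$. Denote its weight by $\lambda$. An isomorphism preserves $\lambda$ and all weight spaces.

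Fix a letter $k$ in a family $\varphi$. Choose a simple root $\rho$ of $\mathfrak g_\varphi$ such that $\lambda_k-\rho$ is a weight of $M_k$, and a diagonal $a$ with $\rho(a)=1$. The weight space $\lambda-\rho$ of $M_w$ has a basis $e_i$, obtained by lowering the highest vector at one position $i$. Here $i$ runs over the positions in $\varphi$ where this is possible.

The first invariant comes from the operator
$$T=\hat a^\varphi+\frac{\mathbf i}n\sum_{p<q}(a_{pp}-a_{qq})E_{qp}^\varphi E_{pq}^\varphi .$$
By (9), it is the sum of the corresponding one-letter operators and of
$$\frac{2\mathbf i}n\sum_{\substack{i<j\\ i,j\in\varphi}}\ \sum_{p<q}(a_{pp}-a_{qq})(E_{pq})_i(E_{qp})_j .$$
The last expression sends $e_i$ into the span of the $e_j$ with $j>i$. Thus $T$ is triangular in this basis. If position $i$ carries the letter $l$, the diagonal entry at $e_i$, minus the eigenvalue on the highest vector, is

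- $-u_l+\mathbf i/n$ for $M=S$, in which case $\rho$ determines the type of $l$;
- $-u_l+\mathbf i/n\pm\mathbf i/2$ for $M=X$ and $n\ge3$, with opposite signs for the two types;
- $-u_l+\mathbf i$ for $M=X$ and $n=2$.

The first two values follow from the value $-z+\mathbf i/n$ for one site. The third holds because $\hat a$ acts on $X_l$ as $u_la$ when $n=2$. In each case the number determines $l$. Hence $w$ and $w'$ contain each letter equally often.

The second invariant records positions. For each family $\psi$ linked with $\varphi$, choose a diagonal $b_\psi$ with $\lambda_l(b_\psi)>0$ for all $l\in\psi$. If $\psi=\varphi$, require also $\rho(b_\varphi)=0$. This is possible because $n\ge3$ in that case, so all the other simple roots can be given the value $1$.

Put $c_k(l)=\lambda_l(b_\psi)$ if $l$ lies in such a family $\psi$, and $c_k(l)=0$ otherwise. For $l\ne k$, one has $c_k(l)=0$ exactly when $k$ and $l$ are compatible.

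The operator $D=\sum_\psi D^{\varphi\psi}(a,b_\psi)$ is diagonal in the basis $e_i$. Relative to the highest vector, its entry at $e_i$ is $-\sum_j\operatorname{sgn}(j-i)c_k(k_j)$ plus a constant depending only on the letter $k_i$. Up to a number fixed by $k_i$ and the letter counts, this equals $2\beta_i$, where
$$\beta_i=\sum_{j<i}c_k(k_j).$$
The pairs of diagonal entries of $T$ and $D$ describe the composition factors of the weight space under these two operators. They are therefore invariant under isomorphism. It follows that, for each $k$, the multiset $\{\beta_i:k_i=k\}$ is the same for $w$ and $w'$.

These multisets are unchanged by an exchange of adjacent compatible letters. If $w$ begins with $k$, the first occurrence of $k$ in $w'$ must have $\beta_i=0$. It is then preceded only by letters compatible with $k$, and can be moved to the front. Deleting the initial $k$ from both words leaves equal multisets. Induction on the length gives $w\sim w'$. ∎

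The next lemma shows that the products belonging to a reduced word survive in every nonzero module algebra.

**Lemma 5.** *Let $\mathcal B$ be a nonzero module algebra with unital homomorphisms of module algebras $A_k\to\mathcal B$. For $w=k_1\cdots k_s$, let $\mathcal B_w$ be the span of the products $A_{k_1}\cdots A_{k_s}$ in $\mathcal B$. If $w$ is reduced, then $X_w$ is a composition factor of $\mathcal B_w$.*

*Proof:* The submodule $\mathcal B_w$ is a quotient of $A_w$. By Lemma 3, its composition factors are among the $X_v$, with $v$ a subsequence of $w$.

The claim is clear for the empty word. Let $w=kw'$, and assume the claim for the reduced word $w'$. Put $B=\mathcal B_{w'}$, and let $B_0$ be the sum of the $\mathcal B_v$ over the proper subsequences $v$ of $w'$. Then $B/B_0\cong X_{w'}$. Consequently,
$$Q=A_kB/A_kB_0$$
is a quotient of $A_k\otimes X_{w'}$, which has the two composition factors $X_{w'}$ and $X_w$.

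The composition factors of $A_kB_0$ have the form $X_v$ or $X_{kv}$, with $v$ a proper subsequence of $w'$. By Lemma 4, none is isomorphic to $X_{w'}$. Indeed, $v$ is too short, and $kv\sim w'$ would give $w\sim kkv$. Since $B\subset A_kB$, it follows that $X_{w'}$ is a composition factor of $Q$.

Suppose that $X_w$ is not. Then $Q\cong X_{w'}$, and left multiplication gives a module map $A_k\otimes X_{w'}\to X_{w'}$. By Lemma 2, this action of $A_k$ commutes with $a^\psi$ for every family $\psi$ not containing $k$. It therefore preserves the subspace of $X_{w'}$ that has highest weight for all those families.

That subspace has dimension $(n_k^2-1)^p$, where $p$ counts the letters of $w'$ in the family of $k$. But a space on which $A_k$ acts unitally has dimension divisible by $n_k$. This is a contradiction. ∎

Let $\mathcal F$ be the algebra of noncommutative polynomials in the symbols $x_k(a)$, subject only to linearity in $a$ and $x_k(I)=1$. The derivation rule and (3) make $\mathcal F$ a module algebra. Its subspaces $\mathcal F_s$ of degree at most $s$ are submodules, and
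$$\mathcal F_s/\mathcal F_{s-1}=\bigoplus_{|w|=s}X_w .\tag{14}$$

For a compatible pair $k<l$, Lemma 1 shows that
$$x_k(a)=a\otimes I,\qquad x_l(b)=R_{kl}^\dagger(I\otimes b)R_{kl}\tag{15}$$
are homomorphisms of module algebras into the operators of $S_k\otimes S_l$. By Lemma 5, the products $x_k(a)x_l(b)$ span a space with composition factors $\mathbb C,X_k,X_l,X_{kl}$. This space has dimension $n_k^2n_l^2$, so it is the whole matrix algebra. The same is true for the opposite order. Thus (15) satisfies identities
$$x_l(b)x_k(a)=\sum_p x_k(a_p)x_l(b_p),\tag{16}$$
where $b\otimes a\mapsto\sum_pa_p\otimes b_p$ is a uniquely determined linear bijection. These are the *exchange relations*. For a decoupled pair they say that $x_k$ and $x_l$ commute.

Let $\mathcal I\subset\mathcal F$ be the ideal generated by the exchange relations of all compatible pairs and by the *product rules*
$$x_k(a)x_k(b)=x_k(ab).\tag{17}$$

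**Lemma 6.** *i. The ideal $\mathcal I$ is the largest submodule of $\mathcal F$ not containing $1$. It has no trivial composition factor.*

*ii. Choose one word $k_1\cdots k_s$ from each class of reduced words, and a basis of each $\mathfrak{sl}_{n_k}$. The corresponding monomials $x_{k_1}(a_1)\cdots x_{k_s}(a_s)$ form a basis of $\mathcal F/\mathcal I$.*

*iii. If all pairs are compatible, there is a $*$-homomorphism of module algebras from $\mathcal F$ onto the operators of $S_1\otimes\cdots\otimes S_N$, with kernel $\mathcal I$.*

*Proof:* Let $\mathcal J$ be the sum of all finite-dimensional submodules of $\mathcal F$ with no trivial composition factor. Then $1\notin\mathcal J$. A submodule not containing $1$ embeds in $\mathcal F/\mathbb C1$, so it lies in $\mathcal J$ by (14) and Lemma 3.

If the composition factors of a module $B$ are $X_w$ with $w$ nonempty, the same holds for $A_k\otimes B$ and $B\otimes A_k$. Hence $\mathcal J$ is an ideal.

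Each relation (16) or (17) belongs to the kernel of a unital homomorphism of module algebras, defined on the polynomials in one or two of the systems. Such a kernel is a submodule not containing $1$. Therefore $\mathcal I\subset\mathcal J$.

Modulo $\mathcal I$, the span of $A_{k_1}\cdots A_{k_s}$ depends only on the class of the word. If the word is not reduced, this span lies in lower degree. Thus the monomials in (*ii*) of degree at most $s$ span the image of $\mathcal F_s$ in $\mathcal F/\mathcal I$. Their number is $\sum_w\dim X_w$, the sum being over the classes of reduced words of length at most $s$.

By Lemmas 4 and 5, these $X_w$ are pairwise non-isomorphic composition factors of the image of $\mathcal F_s$ in $\mathcal F/\mathcal J$. That image therefore has dimension at least $\sum_w\dim X_w$. This proves $\mathcal I=\mathcal J$, and with it (*i*) and (*ii*).

For (*iii*), Lemma 1 gives for each $k$ a unitary isomorphism $R_k$ from the cascade to a cascade beginning with $k$. The assignment $x_k(a)\mapsto R_k^\dagger(a\otimes I)R_k$ is a $*$-homomorphism of module algebras. Its kernel lies in $\mathcal I$ by (*i*). Classes of reduced words now correspond to subsets of the letters, so (*ii*) gives $\dim\mathcal F/\mathcal I=\prod_kn_k^2$. This is the dimension of the target. Hence the map is onto and its kernel is $\mathcal I$. ∎

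## IV. Physical Realizability

Each equation in (5) has a Hamiltonian and coupling operators of its own. To implement all of them with a single set of input fields, one needs parameters common to the $N$ equations.

**Definition 3.** Equation (5) is *physically realizable* if there exist an initial condition $(\pi_k)$ and bounded operators $H=H^\dagger,L_1,\dots,L_m$ on its Hilbert space such that the maps in (1) satisfy
$$\mathcal L\,\pi_k(a)=\pi_k(\mathcal L_ka),\qquad\delta_\mu\,\pi_k(a)=\pi_k(\delta_{k\mu}a)$$
for all $k$, $\mu$ and $a\in A_k$.

In that case $U(t)^\dagger\pi_k(a)U(t)$ solves (5), with the same $U$ for every $k$. The Hilbert space may be infinite-dimensional.

**Theorem 1.** *For pairwise inequivalent, fully coupled, non-unital systems, equation (5) is physically realizable if and only if every pair is compatible. In every realization, the variables generate a full matrix algebra of size $n_1\cdots n_N$. With its dynamics, this algebra is isomorphic to that of the cascade of the $N$ systems in any order.*

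*Proof:* Sufficiency is Lemma 6(*iii*).

Conversely, a realization defines a homomorphism of module algebras $\pi$ from $\mathcal F$ to the bounded operators. By Lemma 6(*i*), $\ker\pi\subset\mathcal I$.

Let $\nu_k>0$ be the sum over $\mu$ of the largest eigenvalue of $-\mathbf i\delta_\mu$ on $X_k$. The corresponding sum for $X_w$ is $\nu_{k_1}+\dots+\nu_{k_s}$. On a composition factor of $\pi(\mathcal F_s)$, this sum is at most $2\sum_\mu\|\xi_\mu\|$, where the $\xi_\mu$ are the parameters of the realization. Only words of bounded length can therefore occur.

By (14) and Lemma 3, $\pi(\mathcal F_s)=\pi(\mathcal F_{s-1})$ for all large $s$. Thus $\pi(\mathcal F)$ is finite-dimensional, and so is its quotient $\mathcal F/\mathcal I$. If $k$ and $l$ were incompatible, all the words $klkl\cdots$ would be reduced, contradicting Lemma 6(*ii*). Hence every pair is compatible.

It remains to show that $\pi(\mathcal I)=0$. This is an ideal of the finite-dimensional $C^*$-algebra $\pi(\mathcal F)$, so it is generated by a central projection $e$. The identity $\delta_\mu e=2e\,\delta_\mu e$ forces $\delta_\mu e=0$. Then (3) gives $\mathcal Ke=2e\,\mathcal Ke$, so $\mathcal Ke=0$ as well. Since $\mathcal I$ has no trivial composition factor, $e=0$. The last two assertions now follow from Lemmas 1 and 6(*iii*). ∎

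With one field the condition is very restrictive. No pair is decoupled, because $\xi_{k1}$ and $\xi_{k2}$ are linearly independent for every $k$. Moreover, $r_{kk}$ has tensor rank two, while the right side of (6) has rank at least $2(n_k-1)$. So for $m=1$ and $N\ge2$, equation (5) is physically realizable exactly when all the systems have two levels and are mutually detuned.

The same algebra determines what can be learned about a cascade from its outputs. Call two systems *output equivalent* if a unitary between their initial spaces, tensored with the identity on the fields, carries the operators $Y_j(t)$ of one to those of the other on some interval $[0,t_0)$.

**Theorem 2.** *Consider cascades of fully coupled non-unital systems with traceless coupling operators. Use one letter for each unitary equivalence class of components, with repetitions allowed. Two cascades $S_w$ and $S_{w'}$ are output equivalent if and only if $w\sim w'$.*

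*Proof:* Sufficiency follows from Lemma 1(*ii*).

For necessity, identify the initial spaces by the given unitary. Let $\mathcal D$ be the unital $*$-algebra of matrices whose two Heisenberg evolutions agree on $[0,t_0)$. Equality of the outputs gives $L_j=L_j'\in\mathcal D$.

For $Z\in\mathcal D$, (4) shows that the first evolution of $\mathcal LZ$ equals the second evolution of $\mathcal L'Z$. Evaluating at time zero gives $\mathcal LZ=\mathcal L'Z$, and hence $\mathcal LZ\in\mathcal D$. Since $\mathcal D$ contains the $L_j$, it is invariant under $[H,\cdot\,]$.

Derivations of a finite-dimensional $C^*$-algebra are inner. Thus $H=H_1+H_2$, with $H_1\in\mathcal D$ and $H_2$ commuting with $\mathcal D$. The matrix $H_2$ commutes with $H$ and with all the $\xi_\mu$, so it is scalar by Lemma 3. Hence $H\in\mathcal D$. By Lemma 3 and Burnside's theorem, $\mathcal D$ is the full matrix algebra.

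It follows that $\mathcal L=\mathcal L'$, so $H-H'$ is scalar. Both Hamiltonians are traceless, so they are equal. Therefore $S_w\cong S_{w'}$, and Lemma 4 gives $w\sim w'$. ∎

## V. Preservation of Commutation Relations

For a solution of (5) and a polynomial $p\in\mathcal F$, let $p(t)$ be the value of $p$ on the system variables at time $t$. The next theorem determines the possible identities $p(t)=0$, whether or not the joint equation is physically realizable.

**Theorem 3.** *Consider pairwise inequivalent, fully coupled, non-unital systems. Let $\mathcal I$ be generated by the product rules (17) and by the exchange relations (16) of the compatible pairs.*

*i. If a solution of (5) satisfies $p(t)=0$ on some interval $[0,t_0)$, then $p\in\mathcal I$.*

*ii. If the initial condition satisfies the exchange relations, then $p(t)=0$ for all $p\in\mathcal I$ and all $t\ge0$.*

*iii. Initial conditions satisfying the exchange relations exist.*

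*Thus a polynomial relation is preserved by some solution if and only if it belongs to $\mathcal I$. Moreover, for every solution, the monomials of Lemma 6(ii) are linearly independent as processes on $[0,t_0)$.*

*Proof:* The system variables and their integrands are bounded. The quantum Itô formula [15, Theorem 4.5] and (3) therefore give
$$dp(t)=(\mathcal Lp)(t)\,dt+\sum_\mu(\delta_\mu p)(t)\,d\bar W_\mu,\qquad p\in\mathcal F .$$
By (4), the polynomials vanishing on $[0,t_0)$ form a submodule. It does not contain $1$, so Lemma 6(*i*) proves (*i*). The independence of the monomials follows from Lemma 6(*ii*).

For (*ii*), let $p$ run over a basis of the finite-dimensional submodule $\mathcal I\cap\mathcal F_s$. By (4), the matrix elements of the $p(t)$ solve a homogeneous linear differential equation with zero initial value. They vanish for all $t$, and the vectors used in (4) span a dense subspace.

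For (*iii*), divide the systems into blocks. A family satisfying (6) is one block, and every other system is a block by itself. Represent each block by Lemma 6(*iii*), and take the tensor product of these representations. A Yang–Baxter pair lies within one block and satisfies (16). A decoupled pair lies in two different blocks and commutes. ∎

The argument for (*i*) applies equally to any other time interval. Taking $N=2$ shows that an incompatible pair satisfies, on an interval, only the consequences of its two separate product rules. This is so even when the two systems commute initially.

For two-level systems the relations can be written explicitly. Following [2], let $\sigma=(\sigma_1,\sigma_2,\sigma_3)^T$ be the Pauli matrices, and write
$$H=\alpha\sigma,\qquad L_j=\Lambda_j\sigma,\qquad F_0^T=4\sum_j\operatorname{Re}\Lambda_j\times\operatorname{Im}\Lambda_j .$$
Here $F_0$ is the constant term of the drift. For a $3\times3$ matrix of operators, let $\langle\cdot\rangle_0$ denote its traceless symmetric part.

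**Corollary 1.** *Suppose that the systems are pairwise inequivalent two-level systems with $F_0\ne0$.*

*i. Systems $k$ and $l$ form a Yang–Baxter pair if and only if, after a rotation of one Pauli frame, they have the same $\Lambda_j$ and $\alpha_l-\alpha_k=\frac u2F_0^T$ for some real $u\ne0$. Their spin vectors $x=x_k(\sigma)$ and $y=x_l(\sigma)$ then have the exchange relations*
$$\begin{aligned}(u-\mathbf i)\langle xy^T\rangle_0&=(u+\mathbf i)\langle yx^T\rangle_0,\\ (u-\mathbf i)(u+2\mathbf i)\,x\times y+(u+\mathbf i)(u-2\mathbf i)\,y\times x&=4\mathbf i\,(x+y),\\ (u+2\mathbf i)\,x\cdot y-(u-2\mathbf i)\,y\cdot x&=\frac{12\,\mathbf i}{1+u^2}.\end{aligned}\tag{18}$$

*ii. Let the fields be in the vacuum state. For every initial condition, every initial state and every $p\in\mathcal I$, the expectation of $p(t)^\dagger p(t)$ tends to zero exponentially.*

*Proof:* One has $\zeta=-\frac{\mathbf i}2F_0^T\sigma$, and the automorphisms of $\mathfrak{su}(2)$ are the rotations. This gives the criterion in (*i*), with $u=u_k-u_l$.

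In (8), $P$ is the flip and $\kappa=1$. With $\sigma'$ denoting the Pauli matrices of the second factor, (15) becomes
$$x=\sigma,\qquad y=\frac{\sigma+u^2\sigma'-u\,\sigma\times\sigma'}{1+u^2}.$$
The Pauli product rule gives
$$(1+u^2)\,x_py_q=I_{pq}+u^2\sigma_p\sigma'_q+\sum_s\epsilon_{pqs}(u\sigma'_s+\mathbf i\sigma_s)+\mathbf iu\,(\sigma_q\sigma'_p-I_{pq}\,\sigma\cdot\sigma'),$$
and $y_qx_p$ is the adjoint of $x_py_q$. Taking the traceless symmetric part, the antisymmetric part and the trace verifies (18). These nine relations can be solved for the nine products $y_qx_p$, so they are equivalent to (16).

For (*ii*), the operators $\delta_\mu$ and $\mathcal K$ act on each $X_k$ as infinitesimal rotations. By (7), they are skew-adjoint on every $X_w$. Hence
$$\operatorname{Re}\,\langle v,\mathcal Lv\rangle=-\tfrac12\sum_\mu\|\delta_\mu v\|^2,\qquad v\in X_w .$$
An eigenvector of $\mathcal L$ whose eigenvalue has nonnegative real part would therefore span a submodule. Lemma 3 excludes this for nonempty $w$. By Lemma 6(*i*), $\mathcal L$ is then Hurwitz on each $\mathcal I\cap\mathcal F_s$. The polynomial $p^\dagger p$ lies in one of these spaces, and (4) with $f=g=0$ gives the claim. ∎

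As an example, take atoms in one field with
$$L=\sqrt\gamma\,\sigma_-,\qquad H=\tfrac\Delta2\sigma_3+\omega\sigma_1,\qquad \sigma_-=\tfrac12(\sigma_1-\mathbf i\sigma_2),$$
where $\gamma>0$. Two different atoms are compatible exactly when they have the same decay rate $\gamma$ and the same drive $\omega$. In that case (18) holds with $u=(\Delta_k-\Delta_l)/\gamma$, and (8) is, up to a phase and the flip, the unitary of [7]. In every other case they satisfy no mutual relation on any time interval, they have no common bounded realization, and their order in a cascade is determined by its output.

## VI. Conclusions

All preservable polynomial relations were determined for pairwise inequivalent, fully coupled, non-unital finite-level systems driven by common fields. Besides the product rules, they are generated by commutation for decoupled pairs and by quadratic exchange relations for Yang–Baxter pairs. The joint equation was shown to be physically realizable with bounded operators exactly when every pair is of one of these kinds. The same condition describes all reorderings of a cascade that leave its output unchanged up to unitary equivalence.

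Full coupling cannot simply be omitted. A two-component cascade, regarded as one system, is not fully coupled, and by Lemma 1 it preserves linear relations with its own first component. Such systems, as well as unital systems, non-identity scattering and unbounded realizations, remain to be studied.

## References

[1] M. R. James, H. I. Nurdin, and I. R. Petersen, "$H^\infty$ control of linear quantum stochastic systems," *IEEE Transactions on Automatic Control*, vol. 53, pp. 1787–1803, 2008.

[2] L. A. Duffaut Espinosa, Z. Miao, I. R. Petersen, V. Ugrinovskii, and M. R. James, "Preservation of commutation relations and physical realizability of open two-level quantum systems," arXiv:1208.3256, 2012.

[3] L. A. Duffaut Espinosa, Z. Miao, I. R. Petersen, V. Ugrinovskii, and M. R. James, "Physical realizability of multi-level quantum systems," arXiv:1208.3516, 2012.

[4] L. A. Duffaut Espinosa, Z. Miao, I. R. Petersen, V. Ugrinovskii, and M. R. James, "On the preservation of commutation and anticommutation relations of $n$-level quantum systems," arXiv:1303.3320, 2013.

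[5] L. A. Duffaut Espinosa, Z. Miao, I. R. Petersen, V. Ugrinovskii, and M. R. James, "Physical realizability conditions for mixed bilinear-linear quantum cascades with pure field coupling," arXiv:1307.7483, 2013.

[6] I. G. Vladimirov and I. R. Petersen, "Measuring decoherence by commutation relations decay for quasilinear quantum stochastic systems," arXiv:2210.06757, 2022.

[7] K. Stannigel, P. Rabl, and P. Zoller, "Driven-dissipative preparation of entangled states in cascaded quantum-optical networks," *New Journal of Physics*, vol. 14, 063014, 2012.

[8] C. N. Yang, "Some exact results for the many-body problem in one dimension with repulsive delta-function interaction," *Physical Review Letters*, vol. 19, pp. 1312–1315, 1967.

[9] V. I. Rupasov and V. I. Yudson, "Exact Dicke superradiance theory: Bethe wavefunctions in the discrete atom model," *Soviet Physics JETP*, vol. 59, p. 478, 1984.

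[10] M. Guţă and J. Kiukas, "Information geometry and local asymptotic normality for multi-parameter estimation of quantum Markov dynamics," *Journal of Mathematical Physics*, vol. 58, 052201, 2017.

[11] V. G. Drinfeld, "Hopf algebras and the quantum Yang–Baxter equation," *Soviet Mathematics Doklady*, vol. 32, pp. 254–258, 1985.

[12] V. Chari and A. Pressley, *A Guide to Quantum Groups*, Cambridge University Press, Cambridge, 1994.

[13] H. Knight, "Spectra of tensor products of finite dimensional representations of Yangians," *Journal of Algebra*, vol. 174, pp. 187–196, 1995.

[14] V. Chari and A. Pressley, "Yangians: their representations and characters," *Acta Applicandae Mathematicae*, vol. 44, pp. 39–58, 1996.

[15] R. L. Hudson and K. R. Parthasarathy, "Quantum Itô's formula and stochastic evolutions," *Communications in Mathematical Physics*, vol. 93, pp. 301–323, 1984.

[16] K. R. Parthasarathy, *An Introduction to Quantum Stochastic Calculus*, Birkhäuser, Basel, 1992.

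[17] J. Gough and M. R. James, "The series product and its application to quantum feedforward and feedback networks," *IEEE Transactions on Automatic Control*, vol. 54, pp. 2530–2544, 2009.

[18] E. Frenkel and E. Mukhin, "Combinatorics of $q$-characters of finite-dimensional representations of quantum affine algebras," *Communications in Mathematical Physics*, vol. 216, pp. 23–57, 2001.
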